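# Fairlet Decomposition for Every Color Cap: Constant-Factor Fair Clustering without Violations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A cluster is α-fair if no color makes up more than an α fraction of it. Approximation algorithms for α-fair fairlet decomposition with median cost are known for α = 1/2 and for α = 1/C, where C is the number of colors. The values in between were left open. We give a deterministic polynomial-time algorithm for every rational α. Its output is exactly fair, and its approximation ratio depends on α alone. For α = 1/t, the constraint known as ℓ-diversity, we obtain $O(t^2)$-approximations for fairlet decomposition, fair k-median and fair k-means in any metric, with any number of colors. For α = a/b, the ratios are $O(b^2)$ for k-median and $O(b^3)$ for k-means. We also give an $O(b^3)$-approximation for k-median when every color has its own lower and upper bound, both multiples of 1/b. All these algorithms start from one minimum-cost flow, which takes the place of the 2-factor used for α = 1/2.

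**Keywords:** Fairness, Fairlet Decomposition, ℓ-Diversity, k-Median, k-Means

## 1. INTRODUCTION

One of the simplest fairness requirements in clustering is that no population group should dominate a cluster. In data publishing, it limits what a cluster reveals about a sensitive attribute of its members [5, 6]. When news articles are clustered, it prevents one source from dominating a story [3]. Both applications involve many groups, and small clusters in which a single extra point matters. We therefore ask for algorithms that satisfy the requirement exactly, and whose guarantees do not degrade with the number of groups.

### 1.1 Clustering without over-representation

We are given n points in a metric space, each having one of C colors, and a parameter α. A set of points is *α-fair* if each color makes up at most an α fraction of it. In α-fair k-median we choose at most k centers and assign the points to them so that every cluster is α-fair. The goal is to minimize the sum of the assignment distances. In α-fair k-means the distances are squared.

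### 1.2 Fairlet decomposition

Chierichetti, Kumar, Lattanzi, and Vassilvitskii [2] proposed to partition the points into small fair sets, called *fairlets*, and then to cluster the fairlets without constraints. Ahmadian, Epasto, Kumar, and Mahdian [4] showed that a decomposition of low median cost also gives a good fair correlation clustering.

For the decomposition itself, they obtained ratio 2 when α = 1/2 and ratio C when α = 1/C. Mettanant, Supeesun, and Fakcharoenphol [1] improved these ratios to 4/3 and 2. For α = 1/t, the result of [4] is conditional on a decomposition algorithm, and neither paper supplies one.

Both solved cases are essentially matching problems. For α = 1/2, fairlets are pairs or triples. For α = 1/C, any one color class can serve as the set of fairlet centers. For α = 1/3 with many colors, we know neither how many fairlets to form nor which colors each should contain.

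### 1.3 Overview of our contribution

We give a decomposition algorithm for every rational α. The resulting approximation ratios are as follows. None of them depends on n, k or C.

| Constraint | Decomposition, median cost | k-median | k-means |
|---|---|---|---|
| α = 1/t | $2(t+1)^2$ | $O(t^2)$ | $O(t^2)$ |
| α = a/b | $6b^2+2$ | $O(b^2)$ | $O(b^3)$ |
| Lower and upper bounds for each color, in multiples of 1/b | $6b^2(b+2)+2$ | $O(b^3)$ | not treated |

To our knowledge, these are the first polynomial-time constant-factor guarantees without violation for a general fixed α and an unbounded number of colors. This is so even for α = 1/3. The first row also makes the correlation clustering result of [4] for α = 1/t unconditional. We do not obtain a ratio that is independent of α; Section 5 returns to this.

Our starting point is a relaxation in which every point is the center of a fractional fair cluster of mass exactly one. Fixing the masses turns the fairness conditions into capacities of a flow network. Hence there is an optimal solution whose values are multiples of 1/b, and its entire support has length at most b times its cost. Moreover, every connected component of the support is exactly fair. We can therefore round inside the components, moving points along edges that are already paid for.

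Section 2 defines the problems and this relaxation. Section 3 treats α-fairness, and Section 4 treats color-dependent bounds.

### 1.4 Related works

Li, Yi, and Zhang [5] gave a 2-approximation for α = 1/t when the objective is the maximum radius. Our Lemma 3 applies their augmentation step to a different graph, and we merge two assignments as they do. Ahmadian *et al.* [3] studied α-fair k-center, with a small violation for general α. For k-median and k-means, Bera *et al.* [7] and Bercea *et al.* [8] obtained constant ratios with an additive violation in each cluster. We use their technique of rounding a fractional assignment by a flow.

Without violations, Dai, Makarychev, and Vakilian [9] gave an $O(\log k)$-approximation for k-median in time $n^{O(C)}$. The algorithms of Ding and Xu [10] and of Bandyapadhyay, Fomin, and Simonov [11] for ℓ-diversity take time exponential in k. Böhm *et al.* [12] obtained constant ratios when all colors are equally represented. For two colors and α = t/(t+1), the ratio $O(t)$ of [2] is better than ours.

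A related constraint is pairwise fairness, which bounds the ratio between any two color counts in a cluster. For k-median under this constraint, Bandyapadhyay *et al.* [13] obtained a ratio polynomial in k, C and the ratio bound, and Vakilian [14] improved it to $O(\log k)$. The idea of repairing a solution inside the connected components of a fractional assignment appears in [13]. What we add is a relaxation whose components have small total length, and this is what avoids a dependence on k.

## 2. DEFINITIONS AND FRAMEWORK

### 2.1 The decomposition problem

Let V be a set of n points in a metric space (M, d). Different points may have the same location. For $S\subseteq V$, let $S_c$ be the set of its points of color c. We assume that every color occurs in V.

Each color has bounds $0\le\beta_c\le\alpha_c\le1$, and b is a positive integer such that all $b\beta_c$ and $b\alpha_c$ are integers. A set S is *fair* if
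$$\beta_c|S|\le |S_c|\le\alpha_c|S|\qquad\text{for every color } c .$$
The α-fair condition is the case $\beta_c=0$, $\alpha_c=\alpha$. A disjoint union of fair sets is fair, so a partition into fair sets exists exactly when V is fair. We assume that it is. In particular, $\alpha_c\ge1/b$ for every c, and $\sum_c\beta_c\le1$.

Fix an integer $p\ge1$. The cost of a partition $\mathcal P$ of V is
$$\mathrm{COST}_p(\mathcal P)=\Big(\sum_{S\in\mathcal P}\ \min_{\mu\in M}\sum_{v\in S}d(\mu,v)^p\Big)^{1/p}.$$
For p = 1 this is the median cost of [1, 4]. Let OPT be the least cost of a partition into fair sets. Our algorithms return a center in V for each part, and our bounds hold for these centers. The cost of an assignment of points to centers is the $\ell_p$-norm of its distances.

Fairlets are sometimes required to be indecomposable. This makes no difference. Splitting a part never increases the cost, and we can search for a split into two fair sets by trying each pair of sizes and solving a flow problem.

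We use three standard facts [15].

- **Flow integrality.** A feasible minimum-cost flow problem with finite integral bounds has an integral optimum, which can be found in polynomial time.
- **Hall's theorem.** In a bipartite graph, we can find in polynomial time either a matching that covers one side, or a subset of that side with fewer neighbors than elements.
- **The Mendelsohn–Dulmage theorem.** If $M_1$ and $M_2$ are matchings in a bipartite graph, then $M_1\cup M_2$ contains a matching that covers the left vertices covered by $M_1$ and the right vertices covered by $M_2$. It can be found in polynomial time.

### 2.2 Fair factors

A *fair b-factor* is a matrix $x=(x_{uv})_{u,v\in V}$ of nonnegative integers such that, for all u, v and c,
$$\sum_{v'}x_{uv'}=b,\qquad \sum_{u'}x_{u'v}=b,\qquad b\beta_c\le\sum_{v'\in V_c}x_{uv'}\le b\alpha_c .$$
We view x as a directed multigraph on V, with loops allowed. Every vertex has in-degree and out-degree b, and its out-neighbors form a fair multiset. The weight of x is $\sum_{u,v}x_{uv}\,d(u,v)^p$.

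**Lemma 1:** A fair b-factor of weight $W\le b\,(2\,\mathrm{OPT})^p$ can be found in polynomial time.

*Proof:* Build a network in which each $u\in V$ supplies b units. Join u to a node (u, c) by an arc with bounds $[b\beta_c,b\alpha_c]$. Join (u, c) to a copy of each $v\in V_c$ by an arc of capacity b and cost $d(u,v)^p$. Each copy demands b units. The integral flows are exactly the fair b-factors, so it suffices to exhibit a cheap fractional flow.

Take an optimal partition. Put $x_{uv}=b/|S|$ if u and v lie in the same part S, and $x_{uv}=0$ otherwise. This is feasible because the parts are fair. A part S with center μ contributes
$$\frac b{|S|}\sum_{u,v\in S}d(u,v)^p\le\frac{b\,2^{p-1}}{|S|}\sum_{u,v\in S}\big(d(u,\mu)^p+d(v,\mu)^p\big)=b\,2^p\sum_{v\in S}d(v,\mu)^p .$$
Summing over the parts gives the bound. ■

From now on, x and W denote this factor and its weight. A *component* is the vertex set of a connected component of x, with directions ignored.

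**Lemma 2:** Every component K is fair.

*Proof:* No arc enters or leaves K. Counting the arcs that end in $K_c$ gives
$$b|K_c|=\sum_{u\in K}\sum_{v\in V_c}x_{uv}.$$
Each inner sum lies between $b\beta_c$ and $b\alpha_c$. ■

## 3. FAIRLET DECOMPOSITION WITH α-FAIRNESS

We begin with α = 1/t, where every point can be assigned to a center at most two arcs away. We then treat all rational α by a second method.

### 3.1 When α = 1/t

Take b = t. The t out-neighbors of a vertex have distinct colors, so x is a 0/1 matrix. Let
$$R(v)=\{u:x_{uv}=1\}.$$
Then $|R(v)|=t$, and two points of the same color have disjoint sets R(v).

Call $Z\subseteq V$ *separated* if the sets R(z), $z\in Z$, are pairwise disjoint. We choose a separated set as the set of centers. Separation ensures that every center can receive t points. The next lemma ensures that there are also enough centers for every color.

**Lemma 3:** We can find in polynomial time a separated set Z and a map $\sigma:V\to Z$ such that

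1. σ is injective on each color class, and
2. $R(v)\cap R(\sigma(v))\neq\emptyset$ for every v.

*Proof:* Start with $Z=\emptyset$. For each color c, consider the bipartite graph that joins $v\in V_c$ to $z\in Z$ when R(v) meets R(z). If every color class can be matched into Z, these matchings define σ.

Otherwise, Hall's theorem gives a set $S\subseteq V_c$ whose neighborhood $N\subseteq Z$ has $|N|<|S|$. Replace Z by $(Z\setminus N)\cup S$. The sets R(v), $v\in S$, are pairwise disjoint because S has one color. By the definition of N, they are also disjoint from R(z) for every $z\in Z\setminus N$. So the new set is separated, and its size is $|Z|-|N|+|S|>|Z|$. There are at most n replacements. ■

The map σ never sends two points of one color to the same center, but it may give a center fewer than t points. We correct this with a second assignment.

**Lemma 4:** We can assign some of the points to Z so that every center receives exactly t points, of distinct colors, at cost at most $W^{1/p}+(W/t)^{1/p}$.

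*Proof:* Put $y_{zv}=|R(z)\cap R(v)|/t$ for $z\in Z$ and $v\in V$. Then
$$\sum_{z}y_{zv}\le1,\qquad\sum_{v\in V_c}y_{zv}\le1,\qquad\sum_{v}y_{zv}=t .$$
The first relation holds because Z is separated, and the second because $V_c$ is separated. The third holds because each of the t vertices of R(z) has t out-neighbors. These relations describe a flow with integral bounds, so it suffices to bound the cost of y.

The sum $\sum y_{zv}\,d(z,v)^p$ gives weight 1/t to each triple (z, u, v) with $u\in R(z)\cap R(v)$. An arc (u, z) with $z\in Z$ forms the first two entries of exactly t triples. An arc (u, v) forms the last two entries of at most one triple, since Z is separated. The bound follows from $d(z,v)\le d(u,z)+d(u,v)$ and Minkowski's inequality. ■

**Theorem 1:** For α = 1/t, a fair partition of cost at most $2(1+t^{1/p})^2\,\mathrm{OPT}$ can be found in polynomial time.

*Proof:* We first bound the cost of σ. For each v choose $u_v\in R(v)\cap R(\sigma(v))$, so that
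$$d(v,\sigma(v))\le d(u_v,v)+d(u_v,\sigma(v)).$$
The arcs $(u_v,v)$ are distinct. An arc (u, z) occurs as $(u_v,\sigma(v))$ only when v is an out-neighbor of u, and hence at most t times. So σ costs at most $W^{1/p}+(tW)^{1/p}$.

Let τ be the assignment of Lemma 4. On each color class $V_c$, both σ and τ are matchings into Z. By the Mendelsohn–Dulmage theorem, their union contains a matching that covers $V_c$ and every center that receives color c under τ. Use these matchings for all colors. Every point is now assigned, and every center has at least t points, all of distinct colors. Thus every cluster is fair.

Each point goes to its center under σ or under τ. The cost is therefore at most the sum of the two costs, which is at most
$$\big(2+t^{1/p}+t^{-1/p}\big)W^{1/p}.$$
By Lemma 1, $W^{1/p}\le2t^{1/p}\,\mathrm{OPT}$, and the theorem follows. ■

The algorithm solves two minimum-cost flow problems and $O(nC)$ bipartite matching problems. Its ratio is $2(t+1)^2$ for the median cost, and at most 18 when $p\ge\log_2t$.

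### 3.2 When α = a/b

The argument above needs the out-neighbors of a vertex to have distinct colors, which fails when a > 1. Instead, we order each component along a short path and cut the path into blocks, as in tour partitioning [16]. Lemmas 5 and 6 hold for arbitrary bounds $\beta_c,\alpha_c$, and we use them again in Section 4.

For an ordering $v_1,\dots,v_m$ of a component K, let $T_K=\sum_{j<m}d(v_j,v_{j+1})^p$. Let $T=\sum_KT_K$.

**Lemma 5:** The components can be ordered so that $T^{1/p}\le6b^{1/p}\,\mathrm{OPT}$. For p = 1 we can achieve $T\le2b\,\mathrm{OPT}$.

*Proof:* Each component is Eulerian. For p = 1, shortcutting its Euler tour gives $T\le W$.

For general p we use the traversal of the cube of a tree, due to Sekanina [17]. Walk depth-first around a spanning tree of the component. Record vertices of even depth at their first visit and vertices of odd depth at their last visit. Every second step starts at odd depth. Such a step has a record at its end if it goes down, and at its start if it goes up. So consecutive records are at most three steps apart. The walk uses each tree edge twice, and therefore $T\le2\cdot3^{p-1}W\le3^pW$. Both claims now follow from Lemma 1. ■

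Suppose that each ordered component is cut into consecutive *blocks* $B_0,B_1,\dots$ of size at most L. Let $\mu_i$ be the first vertex of $B_i$. Let $\Delta_i$ be the sum of the terms $d(v_j,v_{j+1})^p$ with $v_j\in B_i$. The $\Delta_i$ of all components add up to T. By the triangle inequality and convexity,
$$d(\mu_i,u)^p\le L^{p-1}\Delta_i\qquad\text{for }u\in B_i\text{ and for }u=\mu_{i+1}.\tag{1}$$

**Lemma 6:** Each component can be partitioned into clusters $S_i$, with centers $\mu_i$, such that $|S_i|=|B_i|$ and
$$\lfloor\beta_c|B_i|\rfloor\le|(S_i)_c|\le\lceil\alpha_c|B_i|\rceil\qquad\text{for all }i,c .$$
The cost over all components is at most $2\,\mathrm{OPT}+L\,T^{1/p}$.

*Proof:* Assign a fraction $\frac1b\sum_{u\in B_i}x_{uv}$ of each point v to $\mu_i$. Every point is fully assigned within its component. The center $\mu_i$ receives mass $|B_i|$, of which between $\beta_c|B_i|$ and $\alpha_c|B_i|$ has color c.

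For $u\in B_i$ we have $d(v,\mu_i)\le d(v,u)+d(u,\mu_i)$. By Minkowski's inequality, Lemma 1 and (1), the fractional assignment costs at most
$$(W/b)^{1/p}+\Big(\sum_i\sum_{u\in B_i}d(u,\mu_i)^p\Big)^{1/p}\le2\,\mathrm{OPT}+L\,T^{1/p}.$$
Flow integrality gives an integral assignment that meets the stated bounds and costs no more. ■

A cluster of size b in Lemma 6 is already fair. For a component of size $m=qb+s$ with $0\le s<b$, we take $|B_0|=s$ and $|B_1|=\dots=|B_q|=b$, omitting $B_0$ when s = 0. Only $S_0$ can be unfair. The next lemma repairs it.

**Lemma 7:** For α = a/b, the clusters of a component can be made fair in two rounds. In each round, a point moves at most once, and only to an adjacent cluster. In each round, at most b points move between any two adjacent clusters.

*Proof:* There is nothing to do if s = 0, or, by Lemma 2, if q = 0. Otherwise give $S_0$ the cap $h_0=\lfloor\alpha s\rfloor\le a$, and give every other cluster the cap $h_i=a$. Put $\ell_i=\lceil h_i/\alpha\rceil$, so that $\ell_0\le s$ and $\ell_i=b$ for $i\ge1$. The cluster $S_i$ is fair if it has at most $h_i$ points of each color and at least $\ell_i$ points in all. By Lemma 2,
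$$|K_c|\le\lfloor\alpha m\rfloor=\sum_ih_i .\tag{2}$$

*The first round enforces the caps.* Only $S_0$ can exceed its cap, and by at most one point of each color. Let c be such a color. By (2), some cluster $S_j$ with $j\ge1$ has fewer than a points of color c. Take the least such j. For all $i<j$ simultaneously, move one point of color c from $S_i$ to $S_{i+1}$. These points exist because of the choice of j.

There are at most s such colors. Afterwards all caps hold, and $|S_i|\ge b$ for $i\ge1$.

*The second round restores the sizes.* Consider $i=0,1,\dots,q-1$ in turn, and stop as soon as $|S_i|\ge\ell_i$. If $|S_i|<\ell_i$, we move points from $S_{i+1}$ to $S_i$, respecting the cap $h_i$, until $|S_i|=\ell_i$.

To see that this is possible, note that $S_{i+1}$ has not yet changed in this round. It has at least b points, and at most a of each color. The largest size that $S_i$ can reach is
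$$\sum_c\min\big(h_i,\ |(S_i)_c|+|(S_{i+1})_c|\big)\ \ge\ \sum_c\frac{h_i}{a}\,|(S_{i+1})_c|\ \ge\ \frac{h_i}{\alpha}.$$
This size is an integer, so it is at least $\ell_i$.

If the process stops early, all later clusters still have at least b points. If it does not, then $|S_q|=m-\sum_{i<q}\ell_i\ge b$. In both cases every cluster is fair. At most $\ell_i\le b$ points move into $S_i$. Each cluster gives points before it receives any, so no point moves twice. ■

**Theorem 2:** For α = a/b, a fair partition of cost at most $(2+18\,b^{1+1/p})\,\mathrm{OPT}$ can be found in polynomial time. For the median cost, the ratio is at most $6b^2+2$.

*Proof:* Apply Lemma 6 with L = b and then Lemma 7, and discard empty clusters. By (1), the moves of one round, measured from center to center, have $\ell_p$-norm at most
$$\Big(\sum_i b\cdot b^{p-1}\Delta_i\Big)^{1/p}=b\,T^{1/p}.$$
The final cost is thus at most $2\,\mathrm{OPT}+3b\,T^{1/p}$. Lemma 5 gives both ratios. ■

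The running time is dominated by the two minimum-cost flows of Lemmas 1 and 6.

### 3.3 Applications to fair clustering

We pass from a decomposition to a clustering with k centers as in [2].

**Lemma 8:** Suppose that we have a fair partition, with centers, of cost at most $\gamma\,\mathrm{OPT}$. Suppose also that Z is a ρ-approximate set of centers for unconstrained k-clustering under the $\ell_p$-norm. Then we obtain a $(2\gamma+\rho)$-approximation for fair k-clustering.

*Proof:* Send each part, as a whole, to the point z of Z nearest to its center μ. The clusters are unions of fair sets and hence fair. For a point v of the part,
$$d(v,z)\le d(v,\mu)+d(\mu,Z)\le2d(v,\mu)+d(v,Z).$$
Take $\ell_p$-norms. Both OPT and the unconstrained optimum are at most the cost of an optimal fair k-clustering. ■

Local search gives a constant ρ for p = 1 and p = 2 [18]. The k-means objective is the square of the $\ell_2$-norm. Theorems 1 and 2 therefore give the following.

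**Corollary 1:** For α = 1/t, fair k-median and fair k-means have polynomial-time $O(t^2)$-approximations. For α = a/b, they have $O(b^2)$- and $O(b^3)$-approximations, respectively. The algorithms open at most k centers and satisfy every fairness constraint.

In correlation clustering, the edges of a complete graph are labeled + or −. We minimize the number of + edges between clusters plus the number of − edges inside clusters. Theorem 4.10 of [4] states that, for α = 1/t, a γ-approximation for fairlet decomposition with median cost gives an $O(t\gamma)$-approximation for fair correlation clustering. Theorem 1 supplies its hypothesis.

**Corollary 2:** For α = 1/t, fair correlation clustering has a polynomial-time $O(t^3)$-approximation without violation.

## 4. COLOR-DEPENDENT PROPORTIONS

We now allow arbitrary bounds $\beta_c,\alpha_c$ with common denominator b, and take p = 1. This is the constraint of [7–9] for disjoint groups. Blocks of size b still give fair clusters. The new difficulty is that the leftover points need not fit into small clusters. We show that a single cluster of size about $b^2$ can always absorb them.

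A component with fewer than $b^2+2b$ points is kept as one block, and is fair by Lemma 2. For a larger component K of size m, choose $s\equiv m\pmod b$ with
$$b^2+b\le s<b^2+2b .$$
Take $|B_0|=s$, and cut the remaining $r=m-s$ points into blocks of size b. We first show that these sizes are feasible when distances are ignored.

**Lemma 9:** The component K can be partitioned into one fair set of size s and r/b fair sets of size b.

*Proof:* Write $N_c=|K_c|$. By Lemma 2, $\beta_cm\le N_c\le\alpha_cm$. The numbers $\alpha_cr$ and $\beta_cr$ are integers, so
$$N_c-\alpha_cr\le\lfloor\alpha_cs\rfloor,\qquad\lceil\beta_cs\rceil\le N_c-\beta_cr .\tag{3}$$
Define the integers
$$l_c=\max\big(\lceil\beta_cs\rceil,\ N_c-\alpha_cr\big),\qquad u_c=\min\big(\lfloor\alpha_cs\rfloor,\ N_c-\beta_cr\big).$$
It suffices to find integers $w_c\in[l_c,u_c]$ with sum s. A set with $w_c$ points of each color c is then fair, and so is its complement in K. Dividing the complement equally into r/b fractional parts and applying flow integrality gives the sets of size b. Three checks show that such integers exist.

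*First, $l_c\le u_c$.* Given (3) and $\beta_c\le\alpha_c$, we only need $\lceil\beta_cs\rceil\le\lfloor\alpha_cs\rfloor$. If $\alpha_c>\beta_c$, this holds because $(\alpha_c-\beta_c)s\ge s/b\ge1$. If $\alpha_c=\beta_c$, it holds because $\beta_cs=N_c-\beta_cr$ is an integer.

*Second, $\sum_cu_c\ge s$.* Put $\theta_c=\alpha_c$ if $u_c=\lfloor\alpha_cs\rfloor$, and $\theta_c=\beta_c$ otherwise. In both cases,
$$u_c\ge N_c-\theta_cr\qquad\text{and}\qquad u_c\ge\theta_c(s-b).$$
This follows from (3) and $b\alpha_c\ge1$. Let $\theta=\sum_c\theta_c$, which is a multiple of 1/b. If $\theta\le1$, the first inequality gives $\sum_c u_c\ge m-r=s$. Otherwise the second gives
$$\sum_c u_c\ge(1+1/b)(s-b)\ge s,$$
because $s\ge b^2+b$.

*Third, $\sum_cl_c\le s$.* Now put $\theta_c=\beta_c$ if $l_c=\lceil\beta_cs\rceil$, and $\theta_c=\alpha_c$ otherwise. In both cases,
$$l_c\le N_c-\theta_cr\qquad\text{and}\qquad l_c\le\theta_c(s+b).$$
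This follows from (3) and the fact that $b\beta_c$ is zero or at least one. Again let $\theta=\sum_c\theta_c$. If $\theta\ge1$, the first inequality gives $\sum_c l_c\le s$. Otherwise the second gives $\sum_c l_c\le(1-1/b)(s+b)\le s$. ■

Next we show that a fair partition can be reached with few moves.

**Lemma 10:** The clusters of K given by Lemma 6 can be made fair in polynomial time by at most $2b(b+2)$ moves of single points.

*Proof:* Let $Y_{ic}=|(S_i)_c|$. Fairness requires
$$\lceil\beta_c|B_i|\rceil\le Y_{ic}\le\lfloor\alpha_c|B_i|\rfloor ,$$
and these intervals are nonempty by Lemma 9. Only entries with i = 0 can be violated, each by one. An entry that is too large exceeds $\alpha_cs\ge s/b$, so there are fewer than b of those. An entry that is too small has $\beta_c\ge1/b$, so there are at most b of those. It remains to correct one violated entry with at most b + 2 moves, without changing any cluster size or creating or worsening a violation.

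Form a directed graph on the clusters and the colors. Include the arc $i\to c$ if $Y_{ic}$ is above its lower bound, and the arc $c\to i$ if $Y_{ic}$ is below its upper bound. The violated entry gives exactly one arc e, which is incident to cluster 0.

Let $Y^*$ be the table of color counts of the partition in Lemma 9. All row and column sums of $Y^*-Y$ are zero. So this difference defines a circulation in our graph that is positive on e. Hence e lies on a directed cycle. Take a shortest such cycle,
$$0\to c_1\to i_1\to c_2\to\cdots\to i_{g-1}\to c_g\to0 .$$
Here $g\ge2$, because the reverse of e is absent. For each j, move one point of color $c_j$ from the cluster before $c_j$ on the cycle to the cluster after it. This preserves the sizes and corrects the chosen entry. By the definition of the arcs, it creates or worsens no violation.

Finally we bound g. For $j\le g-2$ there is no arc $c_j\to i_{g-1}$, since it would give a shorter cycle with the same two arcs at cluster 0. So cluster $i_{g-1}$ has $b\alpha_{c_j}\ge1$ points of each of these g − 2 colors. It has b points in all, and therefore $g\le b+2$. ■

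**Theorem 3:** For arbitrary lower and upper bounds with common denominator b, fairlet decomposition with median cost has a polynomial-time $(6b^2(b+2)+2)$-approximation. Fair k-median has a polynomial-time $O(b^3)$-approximation without violation.

*Proof:* Apply Lemma 6 with $L=b(b+2)$, and then Lemma 10 to each component that has more than one block. A move inside K increases the cost by at most $T_K$. The final cost is at most $2\,\mathrm{OPT}+3b(b+2)T$, and $T\le2b\,\mathrm{OPT}$ by Lemma 5. The claim for k-median follows from Lemma 8. ■

## 5. CONCLUSIONS

For every fixed rational α, we have shown that α-fair fairlet decomposition, k-median and k-means have polynomial-time constant-factor approximations. The guarantees hold in every metric, for any number of colors, and without violation. For the median cost they extend to color-dependent proportions of any fixed precision.

We were not able to remove the dependence on α. Doing so for all rational α would include the case of two colors with α = t/(t+1). By a reduction in [13] (see also [14]), that case is at least as hard to approximate as k-median with uniform soft capacities. For α = 1/t, even reducing the ratio for k-median from $O(t^2)$ to $O(t)$ is left open.
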